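\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A First-Step Proof of the Belief MDP Reformulation\\ of Entropy-Regularized POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\boldmath
We give a short proof of Molloy and Nair's theorem that a finite partially observed Markov decision process (POMDP), with a geometric horizon and nonnegative penalties on its smoother and input-output entropies, is equivalent to a discounted belief-state problem over deterministic stationary policies.
The proof applies the chain rule for entropy at the first time step only.
It needs no additive forms of the entropies and invokes no optimality theorem from POMDP theory.
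Their concavity theorem, and their linear reformulation for equal penalties, follow in a few further lines.
\end{abstract}

\section{Introduction}

Entropy costs are used in partially observed Markov decision processes (POMDPs) to make the hidden states easier to estimate, or the observations cheaper to store and transmit \cite{Araya2010,Krishnamurthy2016,MN2023,MN2024}.
The entropy of the current state estimate is a function of the belief state, and so fits directly into a belief-state Markov decision process (MDP).
The entropy of a whole trajectory has no such evident form.
Molloy and Nair \cite[Theorem 3.1]{MN2024} nevertheless obtained a belief MDP for \emph{entropy-regularized} POMDPs (ERPOMDPs), which have finite alphabets, a geometric horizon, and nonnegative penalties on two trajectory entropies.
These are the \emph{smoother entropy} (of the states given the observations and controls) and the \emph{input-output entropy} (of the observations and controls).
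They also showed that the cost and value functions of this MDP are concave, and that its cost can be made linear when the two penalties are equal \cite[Theorems 3.2 and 4.1]{MN2024}.

The proof in \cite{MN2024} is the only one that we know of, and it has five stages.
The smoother entropy is expanded into a sum, as in \cite{MN2021,MN2023}.
The input-output entropy is split by induction into two causally conditioned entropies.
One of these is removed by passing to a surrogate problem.
The random horizon is turned into a discount by interchanging summations.
Lastly, general POMDP theory is cited for the optimality of deterministic stationary belief-state policies.
The same final step appears in later work on initial-state costs \cite{Molloy2025}.

A different way of treating trajectory entropies is to condition on the first transition.
Ekroot and Cover \cite{Ekroot1993} did so for uncontrolled, fully observed Markov chains.
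Savas \emph{et al.} \cite[Lemma 1]{Savas2021} gave a recursion of this kind for the entropy of the state sequence of a POMDP, although it is indexed by state histories, which the controller cannot see.
First-step recursions also underlie the classical theory of discounted dynamic programming \cite{Blackwell1965,Puterman1994}.

Our contribution is a proof of the reformulation theorem, in its full generality, from a single first-step recursion for the ERPOMDP objective itself.
The recursion holds for all randomized and history-dependent policies, so there is no need to put the objective into additive form before optimizing it.
The first four stages above give way to one short lemma, and the optimality result cited in the fifth is proved by one subtraction.
The only facts about entropy that this requires are its nonnegativity and its chain rule.
We also derive the other two theorems of \cite{MN2024}, and an explicit error bound for piecewise-linear concave (PWLC) approximations with sufficiently dense base points.
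The three theorems are Molloy and Nair's, and our aim is to simplify their proofs.

Section \ref{sec:problem} states the problem.
Section \ref{sec:reform} proves the reformulation and then its structural consequences, and Section \ref{sec:joint} treats equal penalties.
Section \ref{sec:relations} relates the argument to earlier ones, and Section \ref{sec:conclusion} concludes.

\emph{Notation:}
We keep the symbols of \cite{MN2024} where possible.
Thus $X^t \triangleq (X_0,\ldots,X_t)$ and $X_1^t \triangleq (X_1,\ldots,X_t)$, with lower case for realizations.
We write pmf for probability mass function, $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy, and $\langle \pi, h\rangle$ for $\sum_x \pi(x)h(x)$.
Logarithms are binary, $0 \log 0 = 0$, and conditional pmfs are fixed arbitrarily on events of probability zero.
The elementary properties of $H$ and $D$ that we use are in \cite[Chapter 2]{Cover2006}.

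\section{Problem Formulation}
\label{sec:problem}

The states $X_k$, observations $Y_k$, and controls $U_k$ lie in finite sets $\mathcal{X}$, $\mathcal{Y}$, and $\mathcal{U}$ of sizes $N_x$, $N_y$, and $N_u$.
Write $\Delta$ for the simplex of pmfs on $\mathcal{X}$, and $I_k \triangleq (Y^k,U^{k-1})$ for the information available at time $k$.
A policy $\mu$ assigns a pmf $\mu_k^{i_k}$ on $\mathcal{U}$ to every $k$ and $i_k$, and $\mathcal{P}$ is the set of all policies.
Given an initial pmf $\rho \in \Delta$, a transition kernel $A$, and observation kernels $B$, the trajectories up to time $t$ have the pmf
\begin{align}
    \label{eq:pmf}
    p_\mu(x^t,y^t,u^{t-1})
    = \rho(x_0) B^{x_0,y_0} \prod_{k=0}^{t-1} \mu_k^{i_k}(u_k)\, A^{x_{k+1},x_k}(u_k)\, B^{x_{k+1},y_{k+1}}(u_k).
\end{align}

Fix a running cost $c : \mathcal{X}\times\mathcal{U} \to \mathbb{R}$, a terminal cost $c_T : \mathcal{X} \to \mathbb{R}$, and weights $\beta,\lambda \geq 0$.
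The regularized cost over horizon $t$ is
\begin{align}
    \label{eq:ft}
    f_t \triangleq E_\mu\left[ c_T(X_t) + \sum_{k=0}^{t-1} c(X_k,U_k) \right] + \beta H_\mu(X^t | I_t) + \lambda H_\mu(I_t).
\end{align}
The horizon equals $t \geq 0$ with probability $\zeta_t \triangleq (1-\gamma)\gamma^t$, where $0<\gamma<1$, and the ERPOMDP problem of \cite{MN2024} is
\begin{align}
    \label{eq:er}
    \inf_{\mu \in \mathcal{P}} \mathcal{J}(\mu),
    \qquad
    \mathcal{J}(\mu) \triangleq \sum_{t=0}^\infty \zeta_t f_t.
\end{align}
Since the alphabets are finite, $|f_t| \leq K(t+1)$ for a constant $K$ that depends on neither the policy nor the initial distribution.
The series therefore converges uniformly, and its sum is at most $K/(1-\gamma)$ in magnitude.

\section{First-Step Recursion and MDP Reformulation}
\label{sec:reform}

In this section, we describe the belief MDP, prove the recursion, and deduce the reformulation.
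We then turn to concavity and approximation, on which the reformulation does not depend.

\subsection{Belief State and Belief MDP}

For $\pi \in \Delta$ and $u \in \mathcal{U}$, one step of the system is a triple $(\bar{X},X,Y)$ with pmf
\begin{align}
    \label{eq:triple}
    q_{\pi,u}(\bar{x},x,y) \triangleq \pi(\bar{x})\, A^{x,\bar{x}}(u)\, B^{x,y}(u).
\end{align}
Under this pmf, let $p(y|\pi,u)$ be the pmf of $Y$, let $\Pi(\pi,u,y)$ be the pmf of $X$ given $Y=y$, and put
\begin{align*}
    \tilde{G}_1(\pi) \triangleq H(\bar{X}), \qquad
    \tilde{G}_2(\pi,u) \triangleq H(\bar{X}|X), \qquad
    \tilde{G}_3(\pi,u) \triangleq H(Y).
\end{align*}
The belief-state cost of \cite[Theorem 3.1]{MN2024} is $G(\pi,u) \triangleq (1-\gamma) g_0(\pi) + \gamma g(\pi,u)$, where
\begin{align*}
    g_0(\pi) &\triangleq \langle \pi, c_T \rangle + \beta \tilde{G}_1(\pi),\\
    g(\pi,u) &\triangleq \langle \pi, c(\cdot,u) \rangle + \beta \tilde{G}_2(\pi,u) + \lambda \tilde{G}_3(\pi,u).
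\end{align*}

The belief state starts at the conditional pmf $\pi_0$ of $X_0$ given $Y_0$, and follows the Bayesian filter $\pi_{k+1} = \Pi(\pi_k,U_k,Y_{k+1})$.
By a \emph{stationary policy} we mean a deterministic map $\bar{\mu} : \Delta \to \mathcal{U}$, applied as $U_k = \bar{\mu}(\pi_k)$.
The belief MDP is
\begin{align}
    \label{eq:mdp}
    V(\pi) \triangleq \inf_{\bar{\mu}} W_G(\pi,\bar{\mu}),
    \qquad
    W_G(\pi,\bar{\mu}) \triangleq E_{\bar{\mu}}\left[ \left. \sum_{k=0}^\infty \gamma^k G(\pi_k,U_k) \right| \pi_0 = \pi \right],
\end{align}
in which each $Y_{k+1}$ is drawn from $p(\cdot|\pi_k,U_k)$.
Its transition operator is
\begin{align*}
    (P_u h)(\pi) \triangleq \sum_{y \in \mathcal{Y}} p(y|\pi,u)\, h(\Pi(\pi,u,y)).
\end{align*}
This sum is finite, so no questions of measurability will arise.

\subsection{First-Step Recursion}

By the \emph{system started from} $\pi \in \Delta$ we mean \eqref{eq:pmf} with $Y_0$ deleted and $\rho(x_0)B^{x_0,y_0}$ replaced by $\pi(x_0)$.
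Its policies $\nu$ act on $I_k = (Y_1^k,U^{k-1})$, with $I_0$ empty.
Let $f_t(\pi,\nu)$ be the cost \eqref{eq:ft} of this system, and let $F(\pi,\nu) \triangleq \sum_t \zeta_t f_t(\pi,\nu)$, which is again bounded.
Conditioning on $Y_0$ in the original system gives
\begin{align}
    \label{eq:start}
    \mathcal{J}(\mu) = \lambda H(Y_0) + E\big[ F(\pi_0,\mu^{Y_0}) \big],
\end{align}
where $\mu^{y_0}$ is $\mu$ with its argument $y_0$ held fixed.
The next lemma conditions on one more step.

\begin{lemma}
\label{lemma:step}
Consider the system started from any $\pi \in \Delta$ under any policy $\nu$.
Let $\pi_1 = \Pi(\pi,U_0,Y_1)$, and let $\nu'$ be the policy obtained from $\nu$ by holding $(U_0,Y_1)$ fixed and counting time from $1$.
Then
\begin{align}
    \label{eq:step}
    F(\pi,\nu) = \gamma\lambda H(U_0) + E\big[ G(\pi,U_0) + \gamma F(\pi_1,\nu') \big].
\end{align}
\end{lemma}
\begin{IEEEproof}
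For $t \geq 0$, the pmf of the trajectories up to time $t+1$ is
\begin{align*}
    \nu_0(u_0)\, q_{\pi,u_0}(x_0,x_1,y_1)\, R,
\end{align*}
where $R$ collects the factors $k=1,\ldots,t$ of \eqref{eq:pmf} and does not involve $x_0$.
The pmf of $X_0$ given all the other variables is thus proportional to $\pi(x_0)A^{x_1,x_0}(u_0)$, and depends on them only through $(x_1,u_0)$.
So the chain rule gives
\begin{align*}
    H(X^{t+1}|I_{t+1}) &= E[\tilde{G}_2(\pi,U_0)] + H(X_1^{t+1}|I_{t+1}),\\
    H(I_{t+1}) &= H(U_0) + E[\tilde{G}_3(\pi,U_0)] + H(I_{t+1}|U_0,Y_1).
\end{align*}
Summing the same pmf over $x_0$ leaves $\nu_0(u_0)\,p(y_1|\pi,u_0)\,\pi_1(x_1)\,R$.
Given $(U_0,Y_1)$, the process from time $1$ onward is therefore the system started from $\pi_1$ under $\nu'$.
The last terms in the two lines above are the averages of its two entropies over horizon $t$.
Adding the running and terminal costs,
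\begin{align*}
    f_{t+1}(\pi,\nu) = \lambda H(U_0) + E\big[ g(\pi,U_0) + f_t(\pi_1,\nu') \big].
\end{align*}
Now multiply by $\zeta_{t+1} = \gamma\zeta_t$, sum over $t \geq 0$, and add $\zeta_0 f_0(\pi,\nu) = (1-\gamma)g_0(\pi)$.
\end{IEEEproof}

\subsection{Belief MDP Reformulation}

We can now prove \cite[Theorem 3.1]{MN2024}.

\begin{theorem}
\label{theorem:mdp}
For all $\beta,\lambda \geq 0$ and $0<\gamma<1$, problems \eqref{eq:er} and \eqref{eq:mdp} are equivalent up to $\lambda H(Y_0)$, in the following sense.
\begin{enumerate}
    \item Every stationary policy $\bar{\mu}$ has $\mathcal{J}(\bar{\mu}) = \lambda H(Y_0) + E[W_G(\pi_0,\bar{\mu})]$.
    \item Some stationary policy $\bar{\mu}^*$ both minimizes $\mathcal{J}$ over all of $\mathcal{P}$ and attains $V(\pi)$ for every $\pi \in \Delta$.
\end{enumerate}
In particular, the optimal cost in \eqref{eq:er} is $\lambda H(Y_0) + E[V(\pi_0)]$, and a stationary policy solves \eqref{eq:er} if and only if it solves \eqref{eq:mdp} from each initial belief of positive probability.
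\end{theorem}
\begin{IEEEproof}
A stationary policy run from $\pi$ has $H(U_0)=0$, and continues as the same stationary policy run from $\pi_1$.
For such a policy, \eqref{eq:step} reads
\begin{align}
    \label{eq:stationary}
    F(\pi,\bar{\mu}) = G(\pi,u) + \gamma \big(P_u F(\cdot,\bar{\mu})\big)(\pi), \qquad u = \bar{\mu}(\pi).
\end{align}
Since $F$ is bounded, iterating gives $F(\cdot,\bar{\mu}) = W_G(\cdot,\bar{\mu})$, and \eqref{eq:start} gives the first assertion.

Let $v(\pi) \triangleq \inf_\nu F(\pi,\nu)$, the infimum being over all policies.
Using $\lambda H(U_0) \geq 0$ and $F(\pi_1,\nu') \geq v(\pi_1)$ in \eqref{eq:step}, we get
\begin{align}
    \label{eq:lower}
    v(\pi) \geq \min_{u \in \mathcal{U}} \big\{ G(\pi,u) + \gamma (P_u v)(\pi) \big\}.
\end{align}
Choose $\bar{\mu}^*(\pi)$ to attain this minimum, and subtract \eqref{eq:lower} from \eqref{eq:stationary} with $\bar{\mu} = \bar{\mu}^*$.
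The bounded function $d \triangleq F(\cdot,\bar{\mu}^*) - v$ then satisfies $0 \leq d \leq \gamma \sup d$, so $d = 0$.
Hence $\bar{\mu}^*$ is optimal among all policies from every $\pi$.
It follows that $W_G(\cdot,\bar{\mu}^*) = v = V$, and \eqref{eq:start} shows that $\bar{\mu}^*$ minimizes $\mathcal{J}$.
\end{IEEEproof}

Because $d=0$, equality holds in \eqref{eq:lower}.
We have thus also shown that $V$ satisfies Bellman's equation, and that any choice of minimizers in that equation is an optimal policy.

\subsection{Structural Results and Bounded-Error Solutions}

The identity $V = \inf_\nu F(\cdot,\nu)$ gives \cite[Theorem 3.2]{MN2024} without any analysis of the filter.

\begin{theorem}
\label{theorem:concave}
For all $\beta,\lambda \geq 0$, $0<\gamma<1$, and $u \in \mathcal{U}$, the functions $G(\cdot,u)$ and $V$ are concave and continuous on $\Delta$.
\end{theorem}
\begin{IEEEproof}
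Entropies and conditional entropies are continuous in the joint pmf.
They are also concave in it, since conditioning on the label of a mixture cannot increase them.
The pmf \eqref{eq:triple} is linear in $\pi$, as is the pmf of the trajectories under a fixed $\nu$.
Hence $G(\cdot,u)$ and $f_t(\cdot,\nu)$ are concave and continuous, and by uniform convergence so is $F(\cdot,\nu)$.
The infimum $V$ is therefore concave and upper semicontinuous.
If $\pi^{(n)} \to \pi$, set $a_n \triangleq \min_{x : \pi(x)>0} \pi^{(n)}(x)/\pi(x) \in [0,1]$.
Then $a_n \to 1$ and $\pi^{(n)} = a_n\pi + (1-a_n)\sigma_n$ for some $\sigma_n \in \Delta$.
Concavity and boundedness give $\liminf_n V(\pi^{(n)}) \geq V(\pi)$.
\end{IEEEproof}

Concavity permits the PWLC approximation of \cite{Araya2010} that is used in \cite{MN2024}.
Take a finite set $\Xi \subset \Delta$ of base points at which every $G(\cdot,u)$ is differentiable.
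Let $\hat{G}(\cdot,u) \geq G(\cdot,u)$ be the minimum of the tangent hyperplanes at these points, and let $\hat{V}$ be the value of \eqref{eq:mdp} with cost $\hat{G}$.
Put $\delta \triangleq \max_{\pi \in \Delta} \min_{\xi \in \Xi} \|\pi-\xi\|_1$.
In \cite{MN2024}, an error of order $\delta^{\kappa}$ for some $\kappa \in (0,1)$ is deduced from \cite{Araya2010}.
A direct estimate gives order $\delta$ as $\delta \to 0$.

\begin{corollary}
\label{cor:error}
Let $\beta,\lambda \geq 0$ and $0<\gamma<1$. If $N_x\delta < 1$, then
\begin{align*}
    0 \leq \hat{V} - V \leq \frac{\beta+\gamma\lambda}{1-\gamma} \log\frac{1}{1-N_x\delta}
    \qquad \text{on } \Delta.
\end{align*}
\end{corollary}
\begin{IEEEproof}
We may assume $N_x \geq 2$, so that $\delta>0$.
Given $\pi$, pick $\xi \in \Xi$ within $\delta$ of the pmf with components $(1-N_x\delta)\pi(x) + \delta$.
These two pmfs differ by at most $\delta/2$ in each component, so $\xi(x) > (1-N_x\delta)\pi(x)$ for all $x$.
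Thus $\xi$ is an interior point and $D(\pi\|\xi) \leq -\log(1-N_x\delta)$.

In the three entropies that make up $G(\cdot,u)$, compute the probabilities inside the logarithms from $q_{\xi,u}$.
This gives a linear function $\omega$.
The difference $\omega(\pi) - G(\pi,u)$ is a weighted sum of three relative entropies between $q_{\pi,u}$ and $q_{\xi,u}$: those of $\bar{X}$, of $\bar{X}$ given $X$, and of $Y$, with weights $(1-\gamma)\beta$, $\gamma\beta$, and $\gamma\lambda$.
So $\omega \geq G(\cdot,u)$ with equality at $\xi$, and $\omega$ is the tangent hyperplane there.
By the chain rule, each of the three relative entropies is at most $D(q_{\pi,u}\|q_{\xi,u}) = D(\pi\|\xi)$.
Hence $0 \leq \hat{G} - G \leq -(\beta+\gamma\lambda)\log(1-N_x\delta)$, and discounted summation in \eqref{eq:mdp} gives the bound.
\end{IEEEproof}

\section{Special Case of Joint-Entropy Regularization}
\label{sec:joint}

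When $\beta=\lambda$, the two penalties in \eqref{eq:ft} add up to $\beta$ times the joint entropy $H_\mu(X^t,I_t)$.
The linear reformulation of this case, \cite[Theorem 4.1]{MN2024}, was proved there from a further expansion of a trajectory entropy.
In this section, we obtain it from Theorem \ref{theorem:mdp} and the single step \eqref{eq:triple}.
Let
\begin{align*}
    \tilde{c}(\bar{x},u) &\triangleq -\sum_{x,y} A^{x,\bar{x}}(u)B^{x,y}(u) \log\big(A^{x,\bar{x}}(u)B^{x,y}(u)\big),\\
    L(\pi,u) &\triangleq \big\langle \pi,\ (1-\gamma)c_T + \gamma c(\cdot,u) + \gamma\beta\tilde{c}(\cdot,u) \big\rangle.
\end{align*}

\begin{theorem}
\label{theorem:joint}
If $\beta=\lambda \geq 0$, then Theorem \ref{theorem:mdp} remains true with the linear cost $L$ in place of $G$ in \eqref{eq:mdp}, and with $\beta H(X_0,Y_0)$ in place of $\lambda H(Y_0)$.
\end{theorem}
\begin{IEEEproof}
Expand $H(\bar{X},X,Y)$ under \eqref{eq:triple} starting from $\bar{X}$, and then starting from $Y$.
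Since $H(\bar{X}|X,Y) = H(\bar{X}|X)$, the two expansions give
\begin{align}
    \label{eq:twoways}
    \tilde{G}_1(\pi) + \langle \pi,\tilde{c}(\cdot,u) \rangle
    = \tilde{G}_3(\pi,u) + (P_u\tilde{G}_1)(\pi) + \tilde{G}_2(\pi,u).
\end{align}
Eliminating $\tilde{G}_2$ from $G$ yields, for any $\beta$ and $\lambda$,
\begin{align}
    \label{eq:shaping}
    G(\pi,u) = L(\pi,u) + \gamma(\lambda-\beta)\tilde{G}_3(\pi,u)
    + \beta\big[ \tilde{G}_1(\pi) - \gamma (P_u\tilde{G}_1)(\pi) \big].
\end{align}
The bracket telescopes in the expected discounted sum, because $\tilde{G}_1$ is bounded.
For $\beta=\lambda$, we obtain $W_G(\pi,\bar{\mu}) = W_L(\pi,\bar{\mu}) + \beta\tilde{G}_1(\pi)$ for every $\bar{\mu}$.
The two belief MDPs thus have the same optimal policies, and the constant becomes $\beta H(Y_0) + \beta E[\tilde{G}_1(\pi_0)] = \beta H(X_0,Y_0)$.
\end{IEEEproof}

\section{Interpretations and Relationships}
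\label{sec:relations}

In this section, we interpret the two main identities and record where their ingredients come from.

\subsection{Interpretation of the Identities}

Recursion \eqref{eq:step} says that, after one step, the controller faces a new ERPOMDP started from its updated belief.
The future depends on the past state only through the present one, so the remaining uncertainty about the past state can be charged at once as $\tilde{G}_2$.
Randomizing the first control averages the available costs and adds the charge $\gamma\lambda H(U_0)$, which is why it cannot help.

Identity \eqref{eq:shaping} explains why one problem has both a nonlinear and a linear reformulation when $\beta=\lambda$.
Their value functions differ by exactly $\beta$ times the entropy of the initial belief.
For unequal weights, the same telescoping leaves the cost $L + \gamma(\lambda-\beta)\tilde{G}_3$, whose only nonlinear term is the entropy of the next observation.

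\subsection{Relationship to Earlier Arguments}

Two observations in our proof come from Molloy and Nair.
The conditional independence of $X_0$ in Lemma \ref{lemma:step} is the time-zero case of their backward factorization of the smoother pmf \cite{MN2024}.
They also noted that the entropy contributed by the policy is nonnegative and vanishes for deterministic policies.
We need each observation at one time step only.
Conditioning on that step is the idea used in \cite{Ekroot1993,Savas2021}, here applied to a conditional entropy and closed on the belief state.
The link between geometric horizons and discounting, and the comparison with a greedy policy, are classical \cite{Blackwell1965,Puterman1994}.
The saving comes from making that comparison on the original objective.

In the remaining results, viewing the value as an infimum over fixed policies is familiar from standard POMDPs \cite{Smallwood1973}.
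The last step of Theorem \ref{theorem:concave} is the simplex case of a theorem of Gale, Klee, and Rockafellar \cite{Gale1968}.
The description of tangents to the entropy as prediction losses is well known (see, e.g., \cite{Satsangi2020}).
Identity \eqref{eq:twoways} is a one-step version of the passage between additive forms in \cite[Corollary 3.1]{MN2023}, and the bracket in \eqref{eq:shaping} is a potential-based shaping term in the sense of \cite{Ng1999}.

\section{Conclusion}
\label{sec:conclusion}

For finite ERPOMDPs with a geometric horizon and nonnegative weights, the objective obeys a first-step recursion under every policy.
That recursion alone identifies the belief-state cost and shows that a deterministic stationary policy is optimal.
Concavity then follows by taking an infimum, and the linear cost for equal weights by writing the entropy of one step in two orders.

\end{document}
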